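# Sharp Thresholds for Beating Direct Seeding in Targeted Influence Maximization under Independent Cascades

Claude

*Autonomous unpublished manuscript*

Targeted influence maximization asks for $k$ seeds that activate as many of $t$ given targets as possible. For the independent cascade model, Jing and Liu showed that exact optimization is NP-hard when $t=k+1$, and they gave a $(1-1/e-\epsilon)$-approximation. Seeding $k$ targets directly already has ratio $k/t$, and we study when this solution can be beaten in polynomial time. For $t=k+1$ and every constant $a$, it is NP-hard to distinguish an optimum of exactly $k$ from an optimum of at least $t-t^{-a}$. Under the randomized Exponential Time Hypothesis, the best ratio in this case is $k/(k+1)+k^{-\Theta(\log k)}$. For $k=(1-\delta)t$ with fixed $\delta$, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio is $1-\delta+\exp(-(\frac12+o(1))\ln^2(1/\delta))$ as $\delta\to0$. For fixed $t/k\ge2$, gaining $\Omega(t)$ over direct seeding changes from NP-hard to tractable exactly when the optimum crosses $t(1-e^{-k/(t-k)})$.

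**Keywords:** targeted influence maximization, independent cascade, hardness of approximation, sampling, submodularity

## 1 INTRODUCTION

An advertising campaign often cares about only part of a social network. Jing and Liu [1] model this by Multidimensional Selection based Targeted Influence Maximization (MSTIM), in which a query selects $t$ targets and any $k$ nodes may be seeded. The problem is trivial for $t\le k$. Their Theorem 1 states that it is NP-hard already for $t=k+1$, and their Theorem 4 gives ratio $1-1/e-\epsilon$ by reverse influence sampling. These statements leave a wide gap.

**Example 1.** Suppose a query selects 101 customers and the budget is 100. The sampling algorithm guarantees about 63% of the optimum. Seeding 100 of the customers guarantees more than 99%. Hardness of exact optimization does not tell us whether an efficient algorithm can recover most of the last customer, or any part of that customer.

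We call the second solution *direct seeding*. Its value is at least $k$. Let $\mathrm{OPT}$ be the optimal expected number of activated targets, and write

$$d=t-k\ge1,\qquad \delta=d/t,\qquad L=\ln(1/\delta),\qquad m^*=1-\mathrm{OPT}/t .$$

Thus $m^*$ is the fraction of targets that an optimal solution misses. Our contributions, all for the independent cascade model on directed networks, are as follows.

1. For $t=k+1$, and more generally for $d\le\sqrt t$, it is NP-hard to distinguish $\mathrm{OPT}=k$ from $\mathrm{OPT}\ge t-t^{-a}$, for every constant $a$. Under the randomized Exponential Time Hypothesis (rETH), $a$ may grow like $c\ln t$ (Theorem 1). Since $k\le\mathrm{OPT}\le t$ always holds, this gap covers almost the whole possible range.
2. For every $\epsilon>0$ and all instances with $\delta$ sufficiently small, a randomized polynomial-time algorithm beats $k$ by $\delta d/40$ whenever $m^*\le e^{-(1/2+\epsilon)L^2}$ (Theorem 4). The constant $1/2$ is optimal for small fixed $\delta$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2).
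3. Consequently, the best ratio for $t=k+1$ is $k/(k+1)+k^{-\Theta(\log k)}$ under rETH. For fixed $\delta$ it is $1-\delta+e^{-(1/2+o(1))L^2}$ as $\delta\to0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Corollary 1).
4. For every fixed rational $\delta\in[1/2,1)$, the threshold between NP-hardness and tractability of gaining $\Omega(t)$ over $k$ is exactly $m^*=e^{-k/d}$ (Theorems 3 and 5).

**Section 2** discusses earlier work and **Section 3** fixes notation. **Section 4** proves the hardness results, **Section 5** gives the algorithms, and **Section 6** concludes.

## 2 RELATED WORK

Kempe, Kleinberg and Tardos [2] obtained ratio $1-1/e-\epsilon$ for influence maximization. This is optimal on general instances by Feige's theorem [3]. Reverse influence sampling [4,5] made the ratio practical, and Seddighin [6] and Zhang [7] recently achieved it in nearly linear time for every budget. Targeted versions with the same ratio appear in [1,8,9].

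The closest work is [1], whose hardness theorem has no approximation gap. Our proofs do not depend on it. Filmus, Schwartz and Smal [10] obtain ratio $1-(1-c)^{1/c}$ for monotone submodular maximization when the budget is a fraction $c$ of *all selectable elements*. Here the budget is compared with the number of *targets*, and the network may be far larger, so their bound can degenerate to $1-1/e$. We know of no earlier result that determines the approximability for $t$ close to $k$.

Several of our tools are borrowed. The submodularity of the logarithmic miss probability is a percolation inequality of van den Berg and Kahn [11], in the directed form of [12]. Our main reduction starts from Moshkovitz–Raz label cover [13,14]. It hashes labels in the spirit of Feige's partition systems [3], and it composes with an expander as in fortification [15,16]. Our linear program adapts Wolsey's inequalities [17] and is used through the round-or-cut method of Carr et al. [18]. Related relaxations for multiple covering constraints are studied in [19].

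The new ingredient is an analysis over all scales of the target set. Influence can be spread so that no number $n$ of targets is worth serving indirectly. The largest total influence per seed that permits this, on the logarithmic scale, is about $\int_d^t\ln(n/d)\,\mathrm dn/n=L^2/2$.

## 3 PRELIMINARY

### 3.1 The MSTIM Problem

Each edge of a directed graph $G=(V,E)$ is live independently with a given rational probability. A seed set $S$ activates every node reachable from $S$ by live edges, including $S$ itself. Let $f_z(S)$ be the probability that $z$ is activated, and put

$$q_z(S)=1-f_z(S),\qquad g_z(S)=-\ln q_z(S)\in[0,\infty].$$

**Definition 1 (MSTIM [1]).** Given $G$, a target set $T=Q(V)$ selected by a query $Q$, and a budget $k$, maximize $\sigma(S)=\sum_{z\in T}f_z(S)$ over $S\subseteq V$ with $|S|\le k$.

One binary attribute can select any $T$, so we treat $T$ as the input. We write $A+u$ for $A\cup\{u\}$ and $x^+$ for $\max(x,0)$. "With high probability" means with probability at least $1-1/|V|$. The hypothesis rETH states that 3-SAT with $N$ clauses has no randomized $2^{o(N)}$-time algorithm.

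### 3.2 Logarithmic Submodularity

**Lemma 1 ([12], Theorem 3.1 and inequality (17), with edges reversed).** For all $A,B\subseteq V$ and $z\in V$,
$$q_z(A)\,q_z(B)\le q_z(A\cup B)\,q_z(A\cap B).$$

The case $z\in A\cup B$, excluded in [12], is trivial. Hence $g_z$ is monotone and submodular with $g_z(\emptyset)=0$. In particular it is subadditive, and whenever $g_z(A)<\infty$,

$$g_z(A\cup B)-g_z(A)\le\sum_{u\in B}\big(g_z(A+u)-g_z(A)\big).\tag{1}$$

### 3.3 Plans

**Definition 2 (Plan).** A *plan* $(A,W)$ consists of a multiset $A$ of at most $k$ nodes and a set $W\subseteq T$ with $|W|\le|A|+d$. Its *profit* is $\sum_{z\in W}f_z(A)-|A|$.

At least $k-|A|$ targets lie outside $W$. Seeding that many of them together with $A$ gives value at least $k$ plus the profit. It therefore suffices for our algorithms to find profitable plans.

## 4 THE COMPUTATIONAL COMPLEXITY OF MSTIM

### 4.1 Gate Networks

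A *gate system* has candidates, targets, and $R$ private gates for each target. Each candidate covers some gates. For a set $A$ of candidates, let $c_z(A)$ be the fraction of the gates of $z$ that $A$ covers.

To obtain a network of *strength* $\Lambda$, join each candidate to the gates it covers with probability 1. Join each gate to its target with probability $p$, where $(1-p)^R=e^{-\Lambda}$. Then $q_z(A)=e^{-\Lambda c_z(A)}$. We only prescribe intervals for $\Lambda$, so $p$ can be a rational of polynomial length. On these networks $\sigma$ is exactly computable in polynomial time.

**Lemma 2.** Suppose that every set $A$ of at most $k$ candidates and every $W\subseteq T$ with $|W|=|A|+d$ satisfy
$$\sum_{z\in W}e^{-\Lambda c_z(A)}\ge d-x .$$
Then $\mathrm{OPT}\le k+x$.

*Proof.* Seeding a gate is no better than seeding its target. So some optimal solution consists of a set $A$ of candidates and at most $k-|A|$ targets. It leaves at least $|A|+d$ targets unseeded, and hence misses at least $d-x$ targets in expectation. ∎

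### 4.2 A Gate System with Many Scales

A label cover instance is a bipartite graph on $\mathcal U\cup\mathcal V$ with an alphabet $\Sigma$ and a map $\pi_{uv}:\Sigma\to\Sigma$ on each edge. An edge is satisfied if its map sends the label of $u$ to the label of $v$. We use two known facts.

- **Label cover ([13]; see [14] for the biregular form).** There is $c>0$ such that, for $\eta\ge N^{-c}$, 3-SAT with $N$ clauses reduces to label cover on a biregular graph of size $\mathrm{poly}(N)$ with $\log|\Sigma|\le\mathrm{poly}(1/\eta)$. The reduction takes time $\mathrm{poly}(N,|\Sigma|)$. A satisfiable formula gives a fully satisfiable instance. Otherwise at most an $\eta$ fraction of the edges can be satisfied.
- **Expanders (see [20]).** On any vertex set one can efficiently build a regular multigraph of degree $\mathrm{poly}(1/\kappa)$ whose nontrivial normalized eigenvalues have absolute value at most $\kappa$. A power of a constant-degree expander suffices.

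**Lemma 3.** There are constants $c_0,C_0>0$ with the following property. Take a 3-SAT formula with $N$ clauses, integers $K\ge2$ and $1\le h\le K$, and rationals $w_1,\dots,w_K\in[0,1]$ and $\gamma\in(0,1)$ with $K/\gamma\le N^{c_0}$. One can compute an integer $Y_0\le N^{C_0}$ and, for any multiple $Y$ of $Y_0$, build a gate system in time $\mathrm{poly}(N,Y)\exp((K/\gamma)^{C_0})$. The system has $K$ classes of $Y$ targets each. Writing $w_z=w_i$ for $z$ in class $i$, it satisfies:

(a) $c_z(A)\le|A|Y_0/Y$ for all $z$ and $A$.

(b) If the formula is satisfiable, some $hY$ candidates cover all gates of at least $w_iY$ targets in every class $i$.

(c) If it is unsatisfiable, every $A$ with $|A|\le2KY$ satisfies
$$\sum_z\mathrm{err}_z^2\le\gamma^2|A|,\qquad\text{where }\ \mathrm{err}_z=\Big(c_z(A)-\frac{w_z|A|}{hY}\Big)^+ .$$

*Proof.* Put $M=\lceil5K/\gamma\rceil$, $\eta=1/(2M^2)$ and $\kappa=1/M^2$. Take the label cover instance with soundness $\eta$, and a $D$-regular expander on $\mathcal U$ with parameter $\kappa$. Let $\nu=\lceil\log_2|\Sigma|\rceil$, let $Z$ be the least prime with $Z\ge(\nu+1)/\eta$, and set $Y_0=|\mathcal U||\mathcal V|Z^3$.

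*Hashing.* Identify the labels with distinct polynomials of degree less than $\nu$ over $\mathbb F_Z$. For $\phi\in\mathbb F_Z^3$, let $B_{i,\phi}$ be the set of labels $b$ with
$$\phi_1b(\phi_0)+\phi_2\in\{0,\dots,\lceil w_iZ\rceil-1\}.$$
For uniform $\phi$, each label lies in $B_{i,\phi}$ with the same probability, which belongs to $[w_i,w_i+1/Z]$. This remains true given $\phi_0$. Given $\phi_0$, the events for two distinct labels are independent unless their polynomials agree at $\phi_0$. Their covariance is therefore at most $\nu/Z$. Thus every distribution $p$ on labels satisfies

$$\mathbb E_\phi\big(p(B_{i,\phi})-w_i\big)^2\le\sum_bp(b)^2+\frac{\nu+1}Z\le\max_bp(b)+\eta.\tag{2}$$

*Construction.* Create $X=hY$ *slots*, equally many for each expander vertex. A slot $\tau$ carries the list $\tau_1,\dots,\tau_D$ of the neighbors of its vertex. Each $u\in\mathcal U$ equals $\tau_r$ for exactly $DX/|\mathcal U|$ pairs $(\tau,r)$, which we call the *occurrences* of $u$.

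A candidate is a slot together with labels $(a_1,\dots,a_D)\in\Sigma^D$. Class $i$ has equally many targets for each pair $(v,\phi)\in\mathcal V\times\mathbb F_Z^3$. Such a target has one gate for each edge $uv$ and each occurrence $(\tau,r)$ of $u$. That gate is covered by the candidates in slot $\tau$ with $\pi_{uv}(a_r)\in B_{i,\phi}$. Since $D$, $\nu$ and $Z$ are polynomial in $M$, the size and time bounds hold.

*Parts (a) and (b).* A target has $\deg(v)DX/|\mathcal U|$ gates, and one candidate covers at most $\deg(v)D$ of them. This gives (a). For (b), choose one candidate in every slot according to a satisfying labeling. A target is then fully covered whenever the label of $v$ lies in $B_{i,\phi}$.

*Part (c).* All norms below are root mean squares under uniform measures. For a function $\psi$ on slots, let $\bar\psi(u)$ be its average over the occurrences of $u$. The expander property gives

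$$\|\bar\psi-\mathbb E\psi\|\le\kappa\|\psi\|.\tag{3}$$

Let $\mu=|A|/X\le2K$. Call a slot *heavy* if it holds more than $M$ members of $A$, and let $\chi$ be the indicator of the heavy slots. Let $\psi(\tau)$ be the number of members of $A$ in $\tau$ if $\tau$ is not heavy, and 0 otherwise. Then
$$\mathbb E\chi=\|\chi\|^2\le\mu/M,\qquad\mathbb E\psi\le\mu,\qquad\|\psi\|^2\le M\mu .$$

For each $u$, list the labels $a_r$ of all members of $A$ in $\tau$, over all occurrences $(\tau,r)$ of $u$ with $\tau$ not heavy. Let $P_u$ be the empirical distribution of this list, chosen arbitrarily if the list is empty. Let $p_v$ be the distribution of $\pi_{uv}(a)$ for a uniform edge $uv$ at $v$ and $a\sim P_u$. Labeling each $u$ from $P_u$ and each $v$ by a most likely value of $p_v$ shows that $\mathbb E_v\max_bp_v(b)\le\eta$.

Consider a target $z$ with data $(i,v,\phi)$. Count all its gates in heavy slots as covered, and use a union bound on the others. This gives
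$$c_z(A)\le\mathbb E_{u\sim v}\Big[\bar\chi(u)+\bar\psi(u)\,P_u\big(\pi_{uv}^{-1}(B_{i,\phi})\big)\Big],$$
and therefore
$$\mathrm{err}_z\le\mu\,\big|p_v(B_{i,\phi})-w_i\big|+\mathbb E_{u\sim v}\big[\bar\chi(u)+|\bar\psi(u)-\mathbb E\psi|\big].$$
By (2), (3), Jensen's inequality and biregularity, the root mean square of $\mathrm{err}_z$ within a class is at most
$$\mu\sqrt{2\eta}+\frac\mu M+\kappa\sqrt{\frac\mu M}+\kappa\sqrt{M\mu}\ \le\ \sqrt\mu\,\frac{2\sqrt{2K}+2}M\ \le\ \gamma\sqrt{\frac\mu K}.$$
Summing over the $KY$ targets gives $\sum_z\mathrm{err}_z^2\le\gamma^2\mu Y\le\gamma^2|A|$. ∎

### 4.3 Hardness of Beating Direct Seeding

We begin with the case studied in [1].

**Theorem 1.** Let $d=d(t)$ be a polynomial-time computable integer with $1\le d\le\sqrt t$, for example $d=1$. On instances with $k=t-d$:

(i) For every constant $a>0$, it is NP-hard to distinguish $\mathrm{OPT}=k$ from $\mathrm{OPT}\ge t-t^{-a}$.

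(ii) There is a constant $c>0$ such that, under rETH, no randomized polynomial-time algorithm distinguishes $\mathrm{OPT}=k$ from $\mathrm{OPT}\ge t-t^{-c\ln t}$.

*Proof.* Apply Lemma 3 with $w_i=1/i$, $h=\lfloor\ln K\rfloor-1$, $\gamma=1/(2h)$ and $Y=(NKY_0)^8$, where $K$ is chosen below. Then $t=KY$, $KY_0\le t^{1/8}$ and $d\le Y$. Choose the strength $\Lambda\in[\frac h{16}\ln t,\frac h{15}\ln t]$. We may assume $N$ is large, so that $\Lambda\le t^{1/8}$.

Suppose the formula is satisfiable. Since $\sum_iw_i\ge h+1$, some $hY$ candidates fully cover at least $hY+d$ targets. The remaining budget seeds all other targets. Hence $t-\mathrm{OPT}\le te^{-\Lambda}\le t^{1-h/16}$.

Suppose it is unsatisfiable. Take $A$ and $W$ as in Lemma 2, and write $j=|A|$ and $n=j+d$.

- If $n\le t^{3/4}$, part (a) gives $\Lambda c_z(A)\le\Lambda jKY_0/t\le j/n$. The sum in Lemma 2 is then at least $n(1-j/n)=d$.
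- If $n>t^{3/4}$, fewer than $n/2$ targets lie in classes $i<n/(2Y)$. All other targets have $w_zj/(hY)\le2/h$. By (c), at most $j/4$ targets have $\mathrm{err}_z>1/h$. So at least $n/4$ members of $W$ have $c_z(A)\le3/h$, and the sum is at least $\frac n4t^{-1/5}\ge\sqrt t\ge d$.

Thus $\mathrm{OPT}=k$.

For (i), take a constant $K$ with $h\ge16(a+1)$. For (ii), take $K=\lceil N^{c_1}\rceil$, with $c_1>0$ so small that $K/\gamma\le N^{c_0}$ and $(K/\gamma)^{C_0}\le\sqrt N$. Then $t=N^{O(1)}$, so $h=\Omega(\ln t)$. The network is built in time $2^{O(\sqrt N)}$, so a polynomial-time distinguisher would refute rETH. ∎

For fixed $\delta$, a better choice of weights gives the optimal constant.

**Theorem 2.** For every $\epsilon>0$, every sufficiently small rational $\delta>0$ and every $\zeta>0$, it is NP-hard to distinguish $m^*\le e^{-(1/2-\epsilon)L^2}$ from $\mathrm{OPT}\le k+\zeta t$ on instances with $d=\delta t$.

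*Proof.* We may assume that $\epsilon<1/2$ and $\zeta<1$ are rational. Put $h=\lceil1/\epsilon\rceil$ and $K=\lfloor1/\delta\rfloor$. Fix an integer $i_0\ge6$ with $i_0^{\epsilon/2}\ge2/\epsilon$, and define
$$\beta_i=(1-\epsilon)\frac{\lfloor\ln(i+i_0)\rfloor}{i+i_0},\qquad\Gamma=\sum_{i=1}^K\beta_i\ge\frac{1-\epsilon}2L^2-O_\epsilon(L),\qquad w_i=\frac{(h+1)\beta_i}\Gamma .$$
For small $\delta$, all $w_i\le1$. Apply Lemma 3 with $\gamma=\zeta/\Gamma$, choosing $Y$ so that $t=Y/\delta$ is an integer. Then $d=Y$. Add $t-KY<Y$ targets whose gates no candidate covers. They form class $K+1$, with $\beta_{K+1}=0$ and $\mathrm{err}_z=0$.

Choose $\Lambda\in[\frac{h\Gamma}{h+1}-1,\frac{h\Gamma}{h+1}]$. Since $h/(h+1)\ge1-\epsilon$, we have $\Lambda\ge(1/2-\epsilon)L^2$ for small $\delta$.

If the formula is satisfiable, $hY$ candidates fully cover at least $hY+d$ targets. Seeding the rest directly gives $m^*\le e^{-\Lambda}$.

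Otherwise take $A$ and $W$ as in Lemma 2, and write $|W|=xY$, so that $|A|=(x-1)Y$. For $z$ in class $i(z)$ we have $\Lambda c_z(A)\le\beta_{i(z)}(x-1)+\Lambda\,\mathrm{err}_z$. Part (c) and the Cauchy–Schwarz inequality give $\Lambda\sum_z\mathrm{err}_z\le\Lambda\gamma t\le\zeta t$. It remains to prove

$$\sum_{z\in W}e^{-\beta_{i(z)}(x-1)}\ge Y.\tag{4}$$

If $1\le x\le i_0$, then $\beta_i(x-1)\le\frac{x-1}{i_0-1}\ln i_0\le\ln x$ by concavity, and (4) follows.

If $x>i_0$, at least $\epsilon xY/2$ members of $W$ have class $i\ge(1-\epsilon/2)x$. Since $(\ln y)/y$ decreases for $y\ge3$, these classes satisfy
$$\beta_i\le\frac{(1-\epsilon)\ln x}{(1-\epsilon/2)x}\le\Big(1-\frac\epsilon2\Big)\frac{\ln x}x .$$
Those members contribute at least $\frac\epsilon2x^{\epsilon/2}Y\ge Y$ to (4). ∎

When $t\ge2k$, a single scale suffices.

**Theorem 3.** For every rational $\delta\in[1/2,1)$ and all $\epsilon,\zeta>0$, it is NP-hard to distinguish $m^*\le(1+\epsilon)e^{-k/d}$ from $\mathrm{OPT}\le k+\zeta t$ on instances with $d=\delta t$.

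*Proof.* Fix a small $\eta>0$. By [3], it is NP-hard to distinguish set systems in which $k_0$ sets cover everything from those in which any $k_0$ sets miss at least a $1/e-\eta$ fraction of the elements. We may assume $k_0$ is large. We may also assume that a fractional cover of weight $k_0$ exists, since otherwise linear programming rules out the first case.

In the second case, suppose $j\le k_0$ sets miss a fraction $x$. Adding $k_0-j$ independent samples from the fractional cover leaves an expected fraction at most $xe^{-1+j/k_0}$. Hence $x\ge e^{-j/k_0}-e\eta$.

Choose $k\in[(1-\eta)k_0,k_0]$ so that $t=k/(1-\delta)$ is an integer. Use the sets as candidates, and give each target one gate per element. Put $\lambda=k/d\le1$ and choose $\Lambda\in[\lambda-\eta,\lambda]$.

In the first case, $k$ sets cover a $1-\eta$ fraction of the elements, so $m^*\le e^{2\eta-\lambda}$. In the second case, with $s=|A|/k$, the sum in Lemma 2 is at least
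$$d(1+\lambda s)\exp\big(-\lambda(1-e^{-s})-e\eta\big)\ge de^{-e\eta}.$$
Here we used $\ln(1+\lambda s)\ge\lambda(1-e^{-s})$, which follows by differentiation because $1+\lambda s\le e^s$. Taking $\eta$ small completes the proof. ∎

## 5 THE SAMPLING ALGORITHMS FOR MSTIM

### 5.1 Reverse Influence Sampling

A reverse reachable set of $z$ is the set of nodes that reach $z$ in a random live-edge graph [4]. For each target, draw $O(|V|t^{10})$ independent such sets. Let $\hat q_z(A)$ be the fraction that avoid $A$, and put $\hat f_z=1-\hat q_z$. Each $\hat f_z$ is monotone and submodular. By Hoeffding's inequality and a union bound, with high probability

$$|\hat q_z(A)-q_z(A)|\le t^{-5}\le\delta^5\qquad\text{for all }z\in T,\ A\subseteq V.\tag{5}$$

We condition on (5) throughout. Every profit can then be estimated within $t^{-4}$, whereas $\delta d\ge1/t$.

### 5.2 The Algorithm for Small $\delta$

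Fix $\epsilon\in(0,1/2]$. In this subsection, put $\theta=\epsilon/10$ and $\Lambda=(1/2+\epsilon)L^2$, and assume that $\delta$ is sufficiently small in terms of $\epsilon$.

Call a pair $(z,A)$ *open* if $\hat q_z(A)\ge\delta^2/2$. By (5), $g_z(A)\le2L$ implies that the pair is open, and an open pair has $g_z(A)\le2L+1$. For open pairs define
$$\Delta_z(u\mid A)=\min\{1,\ g_z(A+u)-g_z(A)\}=\ln\frac{q_z(A)}{\max\{q_z(A+u),\,q_z(A)/e\}}.$$
The numerator and denominator are $\Omega(\delta^2)$. So (5) lets us compute a rational $\hat\Delta_z(u\mid A)$ of polynomial length within $1/t$ of this value.

Let $\mathcal P$ be the polytope of pairs $(x,y)$, where $x$ is a probability distribution on $V$ and $y\in\mathbb R^T$, such that

$$0\le y_z\le\min\{1,\ 3\lceil\Lambda\rceil/d\},\qquad\sum_zy_z\ge\lfloor\Lambda-7L\rfloor,\tag{6}$$

$$\sum_ux_u\hat\Delta_z(u\mid A)\ge y_z-1/t\qquad\text{for every open }(z,A).\tag{7}$$

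Thus $y_z$ is, up to a small error, a rate at which samples from $x$ increase $g_z$.

**Algorithm 1.** Run the following three procedures. Use the plan of largest estimated profit if that estimate exceeds $t^{-4}$, and use direct seeding otherwise.

1. **Pairs.** Repeatedly choose a node $u$ and two previously unchosen targets $z,z'$ with $\hat q_z(\{u\}),\hat q_{z'}(\{u\})\le0.39$. Stop after $\lceil d/8\rceil$ rounds, or when no choice remains. The chosen nodes and targets form a plan.
2. **Proxies.** Choose a uniformly random $W_0\subseteq T$ of size $d$. For each $z\in T\setminus W_0$ in turn, add to $A$ a node $u$ with $\hat q_z(\{u\})\le2\delta^3$ that maximizes the increase of $\sum_{z'\in W_0}\hat f_{z'}(A)$. The node $z$ itself is always eligible. Record the plan $(A,T)$. Repeat this procedure $O(t\log|V|)$ times.
3. **Round or cut.** Run the ellipsoid method on $\mathcal P$, with the randomized oracle of Lemma 6 below.

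**Theorem 4.** For every $\epsilon\in(0,1/2]$ there is $\delta_0>0$ such that the following holds on all instances with $0<\delta\le\delta_0$. Algorithm 1 runs in polynomial time, and with high probability its output satisfies $\sigma(S)\ge k$. If $m^*\le e^{-(1/2+\epsilon)L^2}$, then with high probability
$$\sigma(S)\ge k+\delta d/40 .$$

The parameter $\delta$ need not be constant here. In particular, $d=1$ is allowed. The proof uses three lemmas.

**Lemma 4.** If $m^*\le e^{-\Lambda}$, then either the first two procedures find profit at least $\delta d/32$ with high probability, or $\mathcal P\ne\emptyset$.

*Proof.* If Pairs completes all its rounds, its profit is at least $(2\cdot0.6-1)d/8=d/40$, which suffices. Otherwise the set $T'$ of unchosen targets has size greater than $t-d/4$. Since $1/e<0.39-t^{-5}$,

$$\text{every node }u\text{ has }g_z(\{u\})>1\text{ for at most one }z\in T'.\tag{8}$$

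Let $O$ be an optimal solution. Let $T_1$ be the set of $z\in T'$ for which some $o_z\in O$ has $g_z(\{o_z\})\ge3L$, and fix one such $o_z$ for each $z\in T_1$. These nodes are distinct by (8). Put
$$O_1=\{o_z:z\in T_1\},\qquad O_0=O\setminus O_1,\qquad U=T'\setminus T_1 .$$
Then $|U|>|O_0|+3d/4$.

*Case 1: at least $d/4$ targets $z\in U$ have $g_z(O_1)\ge1$.* In Proxies, one eligible selection $A^*$ takes $o_z$ for every $z\in T_1\setminus W_0$, and takes $z$ itself for every other $z\notin W_0$.

Condition on a given $z\in U$ lying in $W_0$. Each member of $O_1$ is then used with probability $1-\frac{d-1}{t-1}\ge1-\delta$. Summing marginal gains in a fixed order and using submodularity gives
$$\mathbb E[f_z(A^*)\mid z\in W_0]\ge(1-\delta)f_z(O_1).$$
Hence
$$\mathbb E\sum_{z\in W_0}f_z(A^*)\ge\delta(1-\delta)(1-1/e)\,d/4\ge0.15\,\delta d .$$

Choosing one element from each group greedily achieves half the optimum of a monotone submodular function [21]. Also, every target outside $W_0$ is missed with probability at most $3\delta^3$. The expected profit is therefore at least
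$$0.075\,\delta d-2\delta^5d-3\delta^2d\ge\delta d/16 .$$
A profit never exceeds $d$, so one repetition reaches $\delta d/32$ with probability at least $\delta/32\ge1/(32t)$. Some repetition thus succeeds with high probability.

*Case 2: fewer than $d/4$ such targets exist.* Since $\sum_zq_z(O)\le te^{-\Lambda}$, at most $d/e^3$ targets have $g_z(O)<\Lambda-L-3$. Delete these from $U$, together with the targets that have $g_z(O_1)\ge1$. The remaining set $U'$ has $|U'|\ge|O_0|+d/3$. By subadditivity, $g_z(O_0)\ge\Lambda-L-4$ for all $z\in U'$.

For $z\in U'$, let $b_z$ be the number of $o\in O_0$ with $g_z(\{o\})>1$. By (8), $\sum_zb_z\le|O_0|$.

Let $(z,A)$ be open, with $z\in U'$. By (1), the increments $g_z(A+o)-g_z(A)$ over $o\in O_0$ sum to at least $\Lambda-3L-5$. Each increment is at most $g_z(\{o\})$, which is less than $3L$ because $z\notin T_1$. At most $b_z$ of the increments exceed 1. Consequently
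$$\sum_{o\in O_0}\Delta_z(o\mid A)\ge(\Lambda-3L-5-3Lb_z)^+ .$$

Give each $o\in O_0$ mass $1/|U'|$ in $x$, and place the remaining mass arbitrarily. Set
$$y_z=(\Lambda-3L-5-3Lb_z)^+/|U'|\ \text{ for }z\in U',\qquad y_z=0\ \text{ otherwise}.$$
Then $\sum_ux_u\Delta_z(u\mid A)\ge y_z$ for all open pairs. This implies (7), and the case $A=\emptyset$ gives $y_z\le1$. Finally, $y_z\le3\Lambda/d$ and $\sum_zy_z\ge\Lambda-6L-5$, so (6) holds. ∎

The next lemma finds a scale at which indirect seeding pays. Put
$$n_0=\lceil\max\{\theta d,L\}\rceil,\qquad\ell(n)=\ln(n/d)+\theta L .$$
For $n_0\le n\le t$ we have $\theta L/2\le\ell(n)\le2L$.

**Lemma 5.** If $y$ satisfies (6), then for some $n\in[n_0,t]$ at least $n$ targets have $y_z\ge(1+5\theta)\ell(n)/n$.

*Proof.* Suppose not, and sort $y$ in decreasing order. By the upper bounds in (6), the first $n_0-1$ entries sum to at most $3\theta\lceil\Lambda\rceil+L$. The others sum to at most
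$$(1+5\theta)\sum_{n=n_0}^t\frac{\ln(n/d)+\theta L}n\le(1+5\theta)\Big(\frac12+\theta\Big)L^2+O_\theta(L).$$
Since $\Lambda\le L^2$ and $\theta\le1/20$, the total is at most $(1/2+7\theta)L^2+O_\theta(L)$. This contradicts (6), because $\Lambda=(1/2+10\theta)L^2$. ∎

**Lemma 6.** There is a polynomial-time trial that takes a distribution $x$ and a vector $y$ satisfying (6). With probability at least $1/2$, it returns either a violated constraint (7) or a plan of estimated profit at least $\delta d$.

*Proof.* Take $n$ and $n$ corresponding targets from Lemma 5. Put $\ell=\ell(n)$ and $j=\lfloor(1-\theta)n\rfloor$. Then $j\le k$, since $\delta\le\theta$.

Draw $u_1,\dots,u_j$ independently from $x$, and let $A_r$ be the multiset of the first $r$ samples. Check (7) for all open pairs $(z,A_r)$, and return a violated constraint if there is one.

Fix one of the $n$ targets $z$. Let $I_r=\Delta_z(u_r\mid A_{r-1})$ if $(z,A_{r-1})$ is open, and $I_r=0$ otherwise. Let $J_r$ be the expectation of $I_r$ given the earlier samples. Since $0\le I_r\le1$, the conditional expectation of $e^{-\theta I_r}$ is at most $\exp(-(1-e^{-\theta})J_r)$. Therefore

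$$\mathbb E\exp\Big((1-e^{-\theta})\sum_rJ_r-\theta\sum_rI_r\Big)\le1.\tag{9}$$

Let $\mathcal E_z$ be the event that no violation is found and $g_z(A_j)<\ell$. On this event $\sum_rI_r<\ell$ and all pairs $(z,A_r)$ are open. Hence
$$\sum_rJ_r\ge j\Big(y_z-\frac2t\Big)\ge\Big(1-\theta-\frac1n\Big)\big((1+5\theta)\ell-2\big)\ge(1+3\theta)\ell,$$
where we used that $n\ge L$ and $\ell\ge\theta L/2$ are large. The exponent in (9) is then at least $2\theta^2\ell$. It follows that $\Pr[\mathcal E_z]\le e^{-\theta^3L}\le\theta/4$.

By Markov's inequality, with probability at least $1/2$ at most $\theta n/2$ of these events occur. In that case, if no violation was found, at least $\lceil(1-\theta/2)n\rceil$ targets have $q_z(A_j)\le e^{-\ell}$.

Let $W$ consist of the $\min\{\lceil(1-\theta/2)n\rceil,\ j+d\}$ targets with largest $\hat f_z(A_j)$. Then $|W|-j\ge\min\{\theta n/2,d\}\ge\theta^2d/2$. Since $ne^{-\ell}=\delta^\theta d$, the estimated profit of $(A_j,W)$ is at least
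$$\theta^2d/2-\delta^\theta d-t^{-4}\ge\delta d .\qquad∎$$

*Proof of Theorem 4.* Given a separation oracle for a rational polytope with inequalities of polynomial length, the ellipsoid method finds a point of the polytope, or certifies emptiness, in polynomially many steps [22].

At each query, including a final query at any point found, we first check (6) and that $x$ is a distribution. We then repeat the trial of Lemma 6 up to polynomially many times, abandoning the procedure if all trials fail. If a plan is returned, we stop. With high probability no query is abandoned.

Suppose $\mathcal P\ne\emptyset$. Every returned cut is valid for $\mathcal P$, so the method cannot certify emptiness. At a point of $\mathcal P$ no cut exists. The procedure must therefore stop with a plan of estimated profit at least $\delta d$.

Together with Lemma 4, this shows that if $m^*\le e^{-\Lambda}$, some recorded plan has profit at least $\delta d/32$. The selected plan then has profit at least $\delta d/32-2t^{-4}\ge\delta d/40$. On every instance, a plan is used only if its true profit is positive, so $\sigma(S)\ge k$. ∎

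### 5.3 The Algorithm for Arbitrary Fixed $\delta$

The next theorem matches Theorem 3 throughout $\delta\ge1/2$.

**Theorem 5.** For fixed $\delta,\epsilon\in(0,1)$ there are $c>0$ and a randomized polynomial-time algorithm with the following property. If $d=\delta t$, $t$ is sufficiently large and $m^*\le(1-\epsilon)e^{-k/d}$, then with high probability it returns $S$ with $\sigma(S)\ge k+ct$.

*Proof.* Choose $\eta>0$ small in terms of $\delta$ and $\epsilon$. Constants in $O(\cdot)$ depend only on $\delta$. Put $M=\lceil4/\eta\rceil$, $s=\lfloor\eta^2t/M\rfloor$, and
$$\Phi(A,P)=\sum_{z\in P}f_z(A)+(\delta-\eta)\sum_{z\in T\setminus P}f_z(A).$$
Start with $A=P=\emptyset$. In each of $s$ steps, add one node to $A$ and at most $M$ targets to $P$, maximizing the estimate of $\Phi$. The function $\Phi$ never decreases.

At the end, extend $P$ to a set $W$ of size $d$ using the targets with largest $\hat f_z(A)$. Since $d-|P|\ge(\delta-\eta)t$, the plan $(A,W)$ has profit at least $\Phi-s-2t^{-4}$.

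We claim that whenever $\Phi\le2s$, some step increases $\Phi$ by at least $1+\epsilon\delta/2$. Allowing for estimation errors, the claim gives a final value $\Phi\ge(1+\epsilon\delta/3)s$, which proves the theorem.

Let $T_0=P\cup\{z\in T:f_z(A)>\eta\}$. The bound $\Phi\le2s$ gives $|T_0|=O(\eta t)$. Let $S^*$ be an optimal solution. For $z\in T\setminus T_0$ and $o\in S^*$, put
$$p_{zo}=1-q_z(A+o)/q_z(A).$$
Adding $o$ increases $f_z$ by at least $(1-\eta)p_{zo}$. Call $z$ *big* for $o$ if $p_{zo}>\eta$. If some $o$ has $M$ big targets, adding it with those targets gains at least $(1-\eta)\eta M\ge2$. So assume that no such $o$ exists.

Define
$$a_z=\sum_{o:\,p_{zo}>\eta}p_{zo},\qquad b_z=\frac1{1-\eta}\sum_{o:\,p_{zo}\le\eta}p_{zo}.$$
By (1),
$$q_z(S^*)\ge q_z(A)\prod_o(1-p_{zo})\ge(1-\eta)(1-a_z)^+e^{-b_z}.$$
The inequality $e^x\ge1+x$ gives $\delta e^{k/d-b}\ge1-\delta b$. Hence, for all $a,b\ge0$,
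$$a+\delta b\ge1-\delta e^{k/d}(1-a)^+e^{-b}.$$

For each $o\in S^*$, consider the step that adds $o$ with its big targets. The gains of these steps sum to at least
$$(1-O(\eta))\sum_{z\in T\setminus T_0}(a_z+\delta b_z)\ge(1-O(\eta))\Big(t-|T_0|-\frac{\delta e^{k/d}\,tm^*}{1-\eta}\Big)\ge k+\epsilon d-O(\eta t).$$
There are at most $k$ such steps, so the claim follows for small $\eta$. ∎

### 5.4 The Best Approximation Ratios

**Corollary 1.** The following statements hold for randomized polynomial-time algorithms.

(i) Let $t=k+1$. For every $\epsilon>0$, the ratio $k/t+t^{-(1/2+\epsilon)\ln t}$ is achievable for all large $t$. There is $c>0$ such that, under rETH, no algorithm achieves $k/t+t^{-c\ln t}$ for all large $t$.

(ii) For rational $\delta$, let $\rho(\delta)$ be the supremum of the ratios achievable on instances with $k=(1-\delta)t$. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then
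$$\rho(\delta)=1-\delta+\exp\Big(-\big(\tfrac12+o(1)\big)\ln^2\tfrac1\delta\Big)\qquad(\delta\to0).$$

*Proof.* We may assume $\epsilon\le1$. Apply Theorem 4 with $\epsilon/2$, and put $x=e^{-(1+\epsilon)L^2/2}$. If $m^*\le x$, the ratio is at least $1-\delta+\delta^2/40$. Otherwise it is at least $(1-\delta)/(1-x)\ge1-\delta+x/2$. For small $\delta$, both exceed $1-\delta+e^{-(1/2+\epsilon)L^2}$. This proves both lower bounds.

For the upper bounds, recall that $\sigma$ is exactly computable on gate networks. In (i), put $x=t^{-c\ln t}$. Since $(k/t+x)(t-x)>k$, the stated ratio would distinguish the two cases of Theorem 1(ii).

In (ii), put $x=e^{-(1/2-\epsilon)L^2}$. Letting $\zeta\to0$ in Theorem 2 gives $\rho(\delta)\le(1-\delta)/(1-x)\le1-\delta+2x$ for every fixed $\epsilon\in(0,1/2)$ and all small $\delta$. ∎

## 6 CONCLUSION

With one more target than seeds, it is NP-hard to improve on direct seeding at all, even when the optimum misses only an inverse polynomial number of targets in expectation. Under the stated complexity assumptions, the best advantage over the ratio $k/t$ is $k^{-\Theta(\log k)}$ in that case, and $\exp(-(\frac12+o(1))\ln^2(1/\delta))$ for small fixed $\delta$. For fixed $t/k\ge2$, the critical miss fraction is exactly $e^{-k/(t-k)}$.

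We have not determined the constant in the exponent for $t=k+1$, or the exact critical miss fraction for a fixed $\delta<1/2$. Our algorithms are polynomial but use far more samples than standard reverse influence sampling, and making them practical remains open.
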